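# A short proof of the convergence rates for penalized estimation of the KL divergence and the density ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Nguyen, Wainwright and Jordan (2007) for their penalized estimator of the density ratio and the Kullback–Leibler divergence. The assumptions are theirs: the true ratio lies in the model and is bounded above and away from zero, the penalty balls have linearly growing uniform norm and bracketing entropy of exponent $\gamma<2$, and the regularization parameter vanishes sufficiently slowly. The proof chains along decreasing upper brackets. All increments then have the same sign, so an elementary exponential inequality controls them, and no theorem on empirical processes is quoted. One final inequality gives both parts of the theorem. It also shows that the lower bound on the whole model, assumed in the original result on the divergence, is unnecessary.

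## 1 Introduction

The Kullback–Leibler (KL) divergence between distributions $\mathbb P$ and $\mathbb Q$ is the value of a concave maximization problem whose solution is the density ratio $d\mathbb P/d\mathbb Q$. Nguyen, Wainwright and Jordan [6] estimate both objects by solving a penalized empirical version of this problem. Their main result, Theorem 2 of [6], gives a Hellinger rate for the ratio and a rate for the divergence under a bracketing entropy condition.

Our aim is to prove this theorem from first principles. The main observation is that the analysis needs only *upper* bounds on empirical processes. If a function is approximated by a decreasing sequence of upper brackets, the successive differences are nonpositive. The upper tail of an average of independent nonpositive variables is controlled by second moments alone, however large their range. Chaining with brackets thus reduces to summing two convergent series.

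**Related work.** The proof in [6] first derives a basic inequality by a convexity argument at the midpoint between the estimate and the truth. It then invokes a weighted modulus of continuity for empirical processes [10, Lemma 5.14] and solves the resulting inequality in four cases. The bound for the divergence is deferred to another paper. The longer version [7] keeps this structure and uses a second modulus bound for the divergence. Analyses of related ratio estimators [2, 3] also import bounds of this kind.

Much of the difficulty lies in those imported bounds. They rest on a decomposition into shells around the truth, on Bernstein's inequality, and on chaining with the adaptive truncation of Ossiander [8]. The truncation is still present in the streamlined treatments of Pollard [9] and van de Geer and Lederer [11]. Our proof has no adaptive truncation, distance shells, midpoint argument or four-case analysis, and the divergence needs no further uniform bound. What remains is one chain and one weighted sum over penalty levels, both written out below.

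Several ingredients are known. The exponential bound for variables of one sign is classical; see Maurer [5]. Running minima of upper brackets are standard and appear, followed by truncation, in [11, Sec. 6.1]. Nested monotone bracketing covers are used in [1]. We take the idea of subtracting a quadratic term, in place of localizing, from the offset processes of Liang, Rakhlin and Sridharan [4]. Cutting off a log likelihood ratio from below is a device of Wong and Shen [12], and our sum over penalty levels is a first-moment form of the usual peeling argument [10]. The step that we have not found in earlier work is the use of the sign of the increments to eliminate adaptive truncation.

Sec. 2 fixes notation and records an inequality for finite classes. Sec. 3 describes the estimator and states the theorem. Sec. 4 contains the chaining argument, and Sec. 5 deduces the theorem.

## 2 Background

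Let $\mathbb P$ and $\mathbb Q$ have positive densities $p_0$ and $q_0$ on a domain $\mathcal X$, and put $g_0=p_0/q_0$. We write $\nu f$ for $\int f\,d\nu$. In this notation,
$$\mathbb Pf=\mathbb Q(g_0f),\qquad \mathbb Qg_0=1,\qquad D_K(\mathbb P,\mathbb Q)=\mathbb P\log g_0 .$$

**Brackets:** A $\delta$-bracket in $L_2(\nu)$ is a pair of measurable functions $l\le u$ with $\|u-l\|_{L_2(\nu)}\le\delta$. It contains $f$ if $l\le f\le u$ pointwise. The bracketing entropy $\mathcal H^B_\delta(\mathcal F,L_2(\nu))$ is the logarithm of the least number of $\delta$-brackets needed to cover $\mathcal F$.

**Finite classes:** Let $\nu_n$ be the empirical measure of $n$ independent draws from a probability measure $\nu$. The following standard estimate is the only exponential bound that we use.

**Lemma 1.** *Let $V\subset L_2(\nu)$ be finite and nonempty, and let $t>0$ satisfy $tv\le1$ for all $v\in V$. Then*
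$$\mathbb E\max_{v\in V}\big\{(\nu_n-\nu)v-t\,\nu v^2\big\}\le\frac{\log|V|}{nt}.$$

*Proof.* Since $e^z\le1+z+z^2$ for all $z\le1$, we have $\nu e^{tv}\le\exp(t\,\nu v+t^2\nu v^2)$. By independence, $\xi_v:=(\nu_n-\nu)v-t\,\nu v^2$ satisfies $\mathbb Ee^{nt\xi_v}\le1$. Jensen's inequality gives $\exp(nt\,\mathbb E\max_v\xi_v)\le\sum_v\mathbb Ee^{nt\xi_v}\le|V|$. $\square$

If the functions in $V$ are nonpositive, *every* $t>0$ is allowed.

## 3 The penalized estimator and its convergence rates

Let $\mathbb P_n$ and $\mathbb Q_n$ be the empirical measures of i.i.d. samples of size $n$ from $\mathbb P$ and $\mathbb Q$. Let $\mathcal G$ be a class of nonnegative measurable functions, let $I:\mathcal G\to[0,\infty)$ be a penalty, and put $\mathcal G_M=\{g\in\mathcal G: I(g)\le M\}$. For $\lambda_n>0$, the estimators of [6] are
$$\hat g_n\in\operatorname*{argmin}_{g\in\mathcal G}\Big\{\mathbb Q_ng-\mathbb P_n\log g+\frac{\lambda_n}2I^2(g)\Big\},\qquad \hat D_K=\mathbb P_n\log\hat g_n-\mathbb Q_n\hat g_n+1. \tag{1}$$
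As there, a minimizer is taken to exist, and its error is measured by the generalized Hellinger distance
$$h_{\mathbb Q}^2(g_0,g)=\tfrac12\,\mathbb Q\big(\sqrt g-\sqrt{g_0}\big)^2 .$$

We use the assumptions of [6]. The true ratio satisfies
$$g_0\in\mathcal G,\qquad 0<\eta_0\le g_0\le\eta_1<\infty. \tag{2}$$
For some constants $c$, $A$ and $0<\gamma<2$, and all $M\ge1$ and $\delta>0$, the penalty balls satisfy
$$\sup_{g\in\mathcal G_M}\|g\|_\infty\le cM, \tag{3}$$
$$\mathcal H^B_\delta(\mathcal G_M,L_2(\mathbb Q))\le A(M/\delta)^\gamma. \tag{4}$$
We may take $c\ge1$, and necessarily $\eta_0\le\mathbb Qg_0=1$. The distributions and the model are fixed as $n\to\infty$, and $O_P$ refers to the joint law of the samples.

**Theorem 2.** *Assume (2), (3) and (4), and let $\lambda_n\to0$ with*
$$\lambda_n^{-1}=O_P\big(n^{2/(2+\gamma)}\big)\,(1+I(g_0)). \tag{5}$$

*(a) The ratio estimate satisfies*
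$$h_{\mathbb Q}(g_0,\hat g_n)=O_P(\lambda_n^{1/2})(1+I(g_0)),\qquad I(\hat g_n)=O_P(1+I(g_0)).$$

*(b) The divergence estimate satisfies*
$$|\hat D_K-D_K(\mathbb P,\mathbb Q)|=O_P(\lambda_n^{1/2})(1+I(g_0)). \tag{6}$$
*More precisely,*
$$\hat D_K-D_K(\mathbb P,\mathbb Q)=(\mathbb P_n-\mathbb P)\log g_0-(\mathbb Q_n-\mathbb Q)g_0+O_P(\lambda_n)(1+I(g_0))^2. \tag{7}$$

Part (a) and the bound (6) make up Theorem 2 of [6]. There, (6) carries the additional hypothesis that $g\ge\eta_0$ for every $g\in\mathcal G$, which we do not need.

## 4 Chaining with decreasing upper brackets

From now on, let $\varepsilon=n^{-1/(2+\gamma)}$, so that $\varepsilon^{-\gamma}=n\varepsilon^2$.

**Lemma 3.** *Let $\mathcal F\subset L_2(\nu)$ consist of functions $f\le1$. Suppose that $\mathcal H^B_\delta(\mathcal F,L_2(\nu))\le A\delta^{-\gamma}$ for $0<\delta\le1$, where $0<\gamma<2$. Then*
$$\mathbb E\sup_{f\in\mathcal F}\big\{(\nu_n-\nu)f-2\nu f^2\big\}\le C_1\varepsilon^2,$$
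*where $C_1$ depends only on $A$ and $\gamma$.*

*Proof.* For each $k\ge0$, fix a minimal cover of $\mathcal F$ by $2^{-k}\varepsilon$-brackets. For each $f\in\mathcal F$, choose a bracket of this cover that contains $f$, and call its upper end $U_k$. Define
$$u_k=\min\{1,U_0,\dots,U_k\},\qquad v_0=u_0,\qquad v_k=u_k-u_{k-1}\quad(k\ge1).$$
Then $1\ge u_0\ge u_1\ge\dots\ge f$ and $\|u_k-f\|_{L_2(\nu)}\le2^{-k}\varepsilon$. In particular $0\le-v_k\le u_{k-1}-f$ for $k\ge1$. Hence
$$v_0\le1,\quad \nu v_0^2\le2\nu f^2+2\varepsilon^2;\qquad\quad v_k\le0,\quad \nu v_k^2\le4^{1-k}\varepsilon^2\quad(k\ge1). \tag{8}$$

Let $V_k$ be the set of functions $v_k$ obtained as $f$ varies. Each is determined by $U_0,\dots,U_k$, so
$$\log|V_k|\le\sum_{j=0}^kA(2^{-j}\varepsilon)^{-\gamma}\le A(k+1)2^{k\gamma}n\varepsilon^2 .$$
Since $\gamma<2$, we can fix $\rho$ with $2^\gamma<\rho<4$. By (8), Lemma 1 applies to $V_k$ with $t=\rho^k$ for every $k\ge0$. Thus
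$$T_k:=\max_{v\in V_k}\big\{(\nu_n-\nu)v-\rho^k\nu v^2\big\}\quad\text{satisfies}\quad\mathbb ET_k\le A(k+1)(2^\gamma/\rho)^k\varepsilon^2. \tag{9}$$

Choose $K\ge0$ with $2^{-K}\le\varepsilon$. Then $f\le u_K=v_0+\dots+v_K$ and $\nu(u_K-f)\le\varepsilon^2$. Using (8), we obtain
$$(\nu_n-\nu)f\le\varepsilon^2+\sum_{k=0}^K(\nu_n-\nu)v_k\le2\nu f^2+\Big[3\varepsilon^2+4\varepsilon^2\sum_{k\ge1}(\rho/4)^k+\sum_{k=0}^KT_k\Big].$$
The quantity in square brackets does not depend on $f$. By (9), its expectation is at most $C_1\varepsilon^2$, where
$$C_1=3+4\sum_{k\ge1}(\rho/4)^k+A\sum_{k\ge0}(k+1)(2^\gamma/\rho)^k<\infty.\qquad\square$$

The proof exhibits a measurable majorant of the supremum. If a supremum here or below is not measurable, it is to be replaced by the resulting majorant.

## 5 Proof of Theorem 2

Write $h(g)=h_{\mathbb Q}(g_0,g)$ and $m=1+I(g_0)$. Let
$$S_n(g)=\mathbb P_n\log(g/g_0)+\mathbb Q_n(g_0-g)$$
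be the amount by which $g$ improves on $g_0$ in the unpenalized objective. Both parts of the theorem follow from one bound on this quantity.

**Lemma 4.** *Under (2), (3) and (4), for every $M\ge m$,*
$$\mathbb E\sup_{g\in\mathcal G_M}\big\{S_n(g)+h^2(g)\big\}\le C_2M\varepsilon^2,$$
*where $C_2$ depends only on $A$, $\gamma$, $c$ and $\eta_0$.*

*Proof.* The function $\psi(t)=\log\max\{t,e^{-2}\}$ is nondecreasing and $e^2$-Lipschitz on $\mathbb R$. For $t\ge0$, both $\log t$ and $-2$ are at most $2(\sqrt t-1)$, so
$$\log t\le\psi(t)\le2(\sqrt t-1).$$
The second inequality gives
$$\mathbb P\psi(g/g_0)+\mathbb Q(g_0-g)\le\mathbb Q\big(2\sqrt{gg_0}-g_0-g\big)=-2h^2(g),$$
and the first then gives
$$S_n(g)+2h^2(g)\le(\mathbb P_n-\mathbb P)\psi(g/g_0)+(\mathbb Q_n-\mathbb Q)(g_0-g). \tag{10}$$

We treat the two terms together. Let $(\nu,f_g)$ stand for either $(\mathbb P,\psi(g/g_0))$ or $(\mathbb Q,g_0-g)$, and put $L=e^2/\eta_0$ and $B=32cL^2M$. The map $g\mapsto f_g$ is pointwise monotone, and $f_{g_0}=0$. For any measurable real functions $g,g'$,
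$$|f_g-f_{g'}|\le L|g-g'|,\qquad\|f_g-f_{g'}\|_{L_2(\nu)}\le L\|g-g'\|_{L_2(\mathbb Q)}.$$
When $\nu=\mathbb P$, the second bound follows from $\mathbb P(f_g-f_{g'})^2\le e^4\,\mathbb Q[(g-g')^2/g_0]$ and $\eta_0\le1$.

Consequently $g\mapsto f_g/B$ carries $M\delta$-brackets in $L_2(\mathbb Q)$ to $\delta$-brackets in $L_2(\nu)$. Also $|f_g|\le LcM\le B$ on $\mathcal G_M$, because $0\le g,g_0\le cM$. By (4), Lemma 3 applies to $\{f_g/B:g\in\mathcal G_M\}$. Multiplying its conclusion by $B$ yields
$$\mathbb E\sup_{g\in\mathcal G_M}\Big\{(\nu_n-\nu)f_g-\frac2B\,\nu f_g^2\Big\}\le C_1B\varepsilon^2. \tag{11}$$
On $\mathcal G_M$ we have $(g-g_0)^2\le4cM(\sqrt g-\sqrt{g_0})^2$, so
$$\frac2B\,\nu f_g^2\le\frac{16cL^2M}{B}\,h^2(g)=\frac12h^2(g).$$
Adding the two instances of (11) and using (10) proves the lemma with $C_2=64cL^2C_1$. $\square$

**Part (a).** For $j\ge0$, let $Z_j$ be the supremum in Lemma 4 with $M=2^jm$. Taking $g=g_0$ shows that $Z_j\ge0$. Define
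$$W=\sum_{j\ge0}2^{-3j/2}Z_j,\qquad R=\frac{W}{\lambda_nm^2}.$$
By Lemma 4, $\mathbb EW\le C_2m\varepsilon^2\sum_j2^{-j/2}\le4C_2m\varepsilon^2$. Condition (5) says that $\varepsilon^2/(\lambda_nm)=O_P(1)$. Markov's inequality therefore gives $R=O_P(1)$.

Put $r=\max\{1,I(\hat g_n)/m\}$, and choose $j\ge0$ with $r\le2^j<2r$. Then $\hat g_n\in\mathcal G_{2^jm}$, so
$$S_n(\hat g_n)+h^2(\hat g_n)\le Z_j\le2^{3j/2}W\le3r^{3/2}W.$$
In the other direction, comparing $\hat g_n$ with $g_0$ in (1) gives
$$S_n(\hat g_n)\ge\frac{\lambda_n}2\big(I^2(\hat g_n)-I^2(g_0)\big).$$
Since $I^2(\hat g_n)\ge m^2(r^2-1)$ and $I^2(g_0)\le m^2$, these bounds combine to
$$\frac{r^2}2-1\;\le\;\frac{S_n(\hat g_n)}{\lambda_nm^2}\;\le\;\frac{S_n(\hat g_n)+h^2(\hat g_n)}{\lambda_nm^2}\;\le\;3r^{3/2}R. \tag{12}$$
As $r\ge1$, the two ends of (12) give $\sqrt r\le2+6R$, so $r=O_P(1)$. Both ends are therefore $O_P(1)$, and so are the two middle terms and their difference. That is,
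$$I(\hat g_n)=O_P(m),\qquad h^2(\hat g_n)=O_P(\lambda_nm^2),\qquad|S_n(\hat g_n)|=O_P(\lambda_nm^2). \tag{13}$$
The first two bounds are part (a).

**Part (b).** The definitions and $\mathbb Qg_0=1$ give the identity
$$\hat D_K-D_K(\mathbb P,\mathbb Q)=(\mathbb P_n-\mathbb P)\log g_0-(\mathbb Q_n-\mathbb Q)g_0+S_n(\hat g_n).$$
The third bound in (13) now proves (7). By (2), $g_0$ and $\log g_0$ are bounded, so the two centered averages are $O_P(n^{-1/2})$ by Chebyshev's inequality. By (5), $n^{-1/2}\le\varepsilon=O_P(\lambda_n^{1/2}m)$. Finally, $\lambda_nm^2=O_P(\lambda_n^{1/2}m)$ because $\lambda_n\to0$. This proves (6) and completes the proof of Theorem 2. $\square$

**Remark.** If in addition $\lambda_n=O(n^{-1/2})$, which is compatible with (5), then (7) gives the rate $n^{-1/2}$ for the divergence. Theorem 3(b) in the arXiv version of [7] states this rate for models bounded from below, with no upper restriction on $\lambda_n$ beyond $\lambda_n\to0$. Some such restriction is needed. Take $\mathbb P=\mathbb Q$, let $\mathcal G$ consist of the constants $a\in[1/2,1]$, and let $I(a)=a$, so that (2)–(4) hold with $\gamma=1$. Then $1-\hat g_n=\lambda_n\hat g_n^2$ for large $n$, and hence $\hat D_K-D_K\sim-\lambda_n^2/2$. For the admissible choice $\lambda_n=n^{-1/8}$, this error has order $n^{-1/4}$.
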